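\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\def\R{\mathbf{R}}
\def\A{\mathcal A}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Worst-case error of regularization with a defect]{On the worst-case error of Tikhonov regularization with a defect under state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pedregal approximates the tracking problem for the Poisson equation, under control bounds and the state constraint $u\le0$, by allowing a defect in the state law and penalizing it with a weight $\lambda$. We find how slowly the optimal cost can converge as $\lambda\to\infty$. For uniformly bounded data for which the exact problem is feasible, we determine the largest possible error, up to constants, in every bounded domain of $\R^N$, $N\ge2$. Its order is $\lambda^{-1/(N+1)}$ in a smooth domain, and $\lambda^{-(2\omega-\pi)/(2\omega+\pi)}$ in a polygon whose smallest angle $\omega$ is obtuse. If $\omega\le\pi/2$, and in particular in the square, costs and states can converge arbitrarily slowly. In smooth domains we also obtain the sharp orders of the cost for H\"older or smooth lower control bounds and for $L^2$ targets, and we show that the order $\lambda^{-1/(2N+2)}$ of the states for bounded data cannot be improved.
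\end{abstract}
\maketitle

\section{Introduction}
A penalty method replaces an optimal control problem, with minimum value $m$, by a family of easier problems with minimum values $m_\lambda$. Once convergence as $\lambda\to\infty$ is known, two questions decide what the method can deliver:
\begin{enumerate}
\item whether the convergence has a rate that is valid for all reasonable data;
\item what the best such rate is, and which features of the problem determine it.
\end{enumerate}
We answer both for the method that Pedregal \cite{pedregal} introduced to uncouple state and control constraints.

The model problem is the one in Section 4 of that paper. Given a bounded domain $\Omega\subset\R^N$, a target $\overline u\in L^2(\Omega)$, and bounds $v_-\le v_+$ in $L^\infty(\Omega)$, put
$$
\A=\{(u,v)\in H^1_0(\Omega)\times L^\infty(\Omega):\ u\le0,\ v_-\le v\le v_+\},
$$
and consider
\begin{equation}\label{relaxed}
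\hbox{Minimize in }(u,v)\in\A:\quad
I_\lambda[u,v]=\int_\Omega\left(\frac12|u-\overline u|^2+\frac\lambda2|\nabla w|^2\right)dx
\end{equation}
where the defect $w$ is given by
$$
-\dv(\nabla u+\nabla w)=v\hbox{ in }\Omega,\quad w=0\hbox{ on }\partial\Omega.
$$
The exact problem is the same one with the restriction $w=0$. We call the data $(\overline u,v_-,v_+)$ \emph{compatible} if the exact problem has a feasible pair. The optimal pairs are denoted by $(u_\lambda,v_\lambda)$ and $(\tilde u,\tilde v)$, and the error in the cost by
$$
e(\lambda)=m-m_\lambda\ge0.
$$
It controls the states, since $\|u_\lambda-\tilde u\|^2_{L^2(\Omega)}\le2e(\lambda)$. Our main object is the worst-case error
$$
E(\lambda)=\sup\{e(\lambda):\ \hbox{compatible data with }|\overline u|,|v_-|,|v_+|\le1\}.
$$

In \cite{pedregal}, convergence is proved for a semilinear problem without pointwise constraints, and the constrained case is said to be similar. No rate is given. We show how far the statement for \eqref{relaxed} can be quantified when $N\ge2$.
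\begin{enumerate}
\item In every bounded domain, $E(\lambda)$ is comparable to a quantity that involves only the Green operator (Theorem \ref{general}).
\item In a polygon with smallest angle $\omega>\pi/2$,
$$
E(\lambda)\asymp\lambda^{-\frac{2\omega-\pi}{2\omega+\pi}}.
$$
If $\omega\le\pi/2$ there is no rate: for any function tending to zero, there is a fixed problem with continuous data whose costs and states converge more slowly (Theorem \ref{polygon}). This covers the unit square, the domain of all the experiments in \cite{pedregal}.
\item In a smooth domain, $E(\lambda)\asymp\lambda^{-1/(N+1)}$. For bounded targets, the sharp exponent becomes $(1+\beta)/(N+1+2\beta)$ if $v_-$ is $\beta$-H\"older with $0<\beta<1$, and $2/(N+3)$ if $v_-$ is smooth. For bounded or H\"older $v_-$, the sharp exponent for the states is half that of the cost (Theorems \ref{smooth} and \ref{states}).
\item In a smooth domain, if the targets are only bounded in $L^2(\Omega)$, the worst-case error of the cost has order $\lambda^{-(N+4)/(2N^2+5N)}$ for $N\ge3$, and $\lambda^{-1/3}(\log\lambda)^{2/3}$ for $N=2$ (Theorem \ref{ltwo}).
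\end{enumerate}
The geometry matters because the bound $u\le0$ meets the boundary condition $u=0$. The constraint then acts on the leading coefficient of $u$ at each boundary point, which at a smooth point is the normal derivative. A small defect can hide a wrong sign of this coefficient, and the sharper the corner, the less it costs to do so. The effect disappears if $v_-\le0$, as in the constrained experiment of \cite{pedregal}; then $e(\lambda)=O(1/\lambda)$ in every bounded domain (Proposition \ref{sign}). We treat in turn arbitrary domains, corners, smooth domains, and unbounded targets.

Penalization of the state equation is classical; see \cite{lions}, and \cite{bergounioux} for state constraints. The closest quantitative results that we know concern other regularizations: that of Lavrentiev \cite{ckr}, virtual controls \cite{kr}, and that of Moreau--Yosida \cite{hsw}. They rest on a state that satisfies the constraint with a uniform margin, which the boundary condition excludes here. Hinterm\"uller, Schiela and Wollner \cite{hsw} obtain orders that depend on the dimension and on the regularity of the state, and support their sharpness numerically. The idea of estimating the violation of the constraint through regularity near its maximum is taken from their work. Proposition \ref{sign} is in the spirit of the $H^1$ regularity of adjoint states in \cite{cmv}. We are not aware of earlier rates, or of lower bounds, for \eqref{relaxed}.

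\section{Main results for an arbitrary domain}\label{arbitrary}
Our standing assumptions are:
\begin{enumerate}
\item $\Omega\subset\R^N$, $N\ge2$, is open, bounded and connected;
\item the data are compatible;
\item $\lambda\ge1$.
\end{enumerate}
We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $d(x)=\dist(x,\partial\Omega)$. Positive constants $c$, $C$ may change from line to line but never depend on $\lambda$, and $a\asymp b$ means $cb\le a\le Cb$. Multiplying the data by $t>0$ multiplies $e(\lambda)$ by $t^2$, so the normalization in $E$ is immaterial.

Let $Gf\in H^1_0(\Omega)$ be the solution of $-\Delta z=f$, and $G(x,\xi)$ the Green function. The state law reads $w=Gv-u$, and compatibility means $Gv_-\le0$. We often use the following comparison principle: if $f$ is bounded and $f\le0$ a.e.\ in $\{Gf>0\}$, then $Gf\le0$. It follows by testing with the positive part $(Gf)^+$.

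Both problems have a unique optimal pair, by the direct method and strict convexity. Let $w_\lambda$ be the defect of $(u_\lambda,v_\lambda)$.

\begin{lemma}\label{basic}
We have $e(\lambda)\to0$ as $\lambda\to\infty$, and
$$
\frac12\|u_\lambda-\tilde u\|^2+\frac\lambda2\|\nabla w_\lambda\|^2\le e(\lambda)\le\|\tilde u-\overline u\|\,\|u_\lambda-\tilde u\|.
$$
\end{lemma}
\begin{proof}
Expand the quadratic functional $I_\lambda$ around its minimizer, and evaluate it at $(\tilde u,\tilde v)$. The linear term is non-negative, which gives the first inequality. The second follows from $m_\lambda\ge\frac12\|u_\lambda-\overline u\|^2$ and convexity. Since $e(\lambda)\le m$, we have $w_\lambda\to0$ in $H^1_0(\Omega)$. If $v_\lambda\rightharpoonup v$ along a sequence, then $u_\lambda\to Gv$ in $L^2(\Omega)$ and $Gv\le0$. Hence $\liminf m_\lambda\ge m$.
\end{proof}

\subsection{Recovering feasibility}
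Suppose that $f$ satisfies
\begin{equation}\label{correction}
0\le f\le v_\lambda-v_-,\qquad \hat u:=G(v_\lambda-f)\le0.
\end{equation}
Then $\hat u$ is a feasible state for the exact problem, and $\hat u-u_\lambda=w_\lambda-Gf$. By convexity, and by the inequalities of Poincar\'e and Young,
\begin{align}
e(\lambda)&\le\int_\Omega(\hat u-\overline u)(w_\lambda-Gf)\,dx-\frac\lambda2\|\nabla w_\lambda\|^2\nonumber\\
&\le\int_\Omega(\overline u-\hat u)\,Gf\,dx-\frac\lambda4\|\nabla w_\lambda\|^2+\frac C\lambda.\label{upper}
\end{align}
Both $C$ and $\sup|\hat u|$ are bounded in terms of $\Omega$, $\|\overline u\|$ and $\|v_\pm\|_\infty$. We need small functions $f$ with \eqref{correction}.

Fix $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ in some ball $B$, and put
$$
g=G\eta>0,\qquad \tau=G1.
$$
For bounded $f\ge0$,
\begin{equation}\label{hopf}
Gf\ge c_0\,g\int_\Omega fg\,dx,
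\end{equation}
with $c_0>0$ independent of $f$. This is the quantitative Hopf lemma of Morel and Oswald (see \cite{bc}), written in a form that needs no regularity of $\Omega$. Indeed, $\int fg=\int\eta\,Gf$. The weak Harnack inequality for the superharmonic function $Gf$ therefore gives \eqref{hopf} on $\supp\eta$, and comparison extends it to $\Omega$.

The next lemma takes the place of a Slater condition.

\begin{lemma}\label{restore}
If $Gv_\lambda\le hg$ for a number $h\ge0$, there is an $f$ satisfying \eqref{correction} and $\int_\Omega fg\,dx\le h/c_0$.
\end{lemma}
\begin{proof}
Let $a=\int(v_\lambda-v_-)g$. If $a\le h/c_0$, take $f=v_\lambda-v_-$ and use compatibility. Otherwise take $f=\frac h{c_0a}(v_\lambda-v_-)$, for which \eqref{hopf} gives $Gf\ge hg$.
\end{proof}

Note that $\int Gf=\int f\tau$. So if $\overline u$ is bounded and $\tau\le Cg$, the lemma and \eqref{upper} yield
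\begin{equation}\label{upperh}
e(\lambda)\le Ch-\frac\lambda4\|\nabla w_\lambda\|^2+\frac C\lambda\qquad\hbox{whenever }Gv_\lambda\le hg,\ h\ge0.
\end{equation}

The second tool is a form of the Lewy--Stampacchia inequality for the obstacle problem \cite{kinder}.

\begin{lemma}\label{majorant}
Let $b\in L^\infty(\Omega)$ satisfy $b\ge\max(v_\lambda,0)$. There is an $f_0$ with
$$
0\le f_0\le b,\qquad Gv_\lambda\le Gf_0,\qquad \|\nabla Gf_0\|\le\|\nabla w_\lambda\|.
$$
\end{lemma}
\begin{proof}
Put $y=Gv_\lambda$, so that $y\le w_\lambda$. Let $f_0$ maximize the concave functional $\int(2y-Gf)f$ over $0\le f\le b$. Then $\int(y-Gf_0)(f-f_0)\le0$ for all such $f$. Hence $f_0=b\ge v_\lambda$ a.e.\ in $\{y>Gf_0\}$, and $y\le Gf_0$ by comparison. The choice $f=0$ gives
$$
\|\nabla Gf_0\|^2=\int_\Omega f_0\,Gf_0\,dx\le\int_\Omega f_0y\,dx\le\int_\Omega f_0w_\lambda\,dx\le\|\nabla Gf_0\|\,\|\nabla w_\lambda\|.
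$$
\end{proof}

\begin{proposition}\label{sign}
If $v_-\le0$, then $e(\lambda)\le C/\lambda$.
\end{proposition}
\begin{proof}
Lemma \ref{majorant} applies with $b=v_\lambda-v_-$, and then $f_0$ satisfies \eqref{correction}. The last integral in \eqref{upper} is at most $C\|\nabla w_\lambda\|$, and Young's inequality concludes.
\end{proof}

\subsection{The worst-case error}
For measurable $0\le f\le1$ and $s>0$, define
$$
H(f)=\sup_\Omega\frac{Gf}g\in[0,\infty],\qquad
\Phi(s)=\sup_{0\le f\le1}\left\{\min(1,H(f))-s\|\nabla Gf\|^2\right\}.
$$

\begin{theorem}\label{general}
In every bounded domain, $E(\lambda)\asymp\Phi(\lambda)$ for $\lambda\ge1$, with constants that depend only on $\Omega$ and $\eta$.
\end{theorem}
\begin{proof}
Replacing $f$ by $f/A$, and testing with $f=c\eta/\lambda$, we find respectively
\begin{equation}\label{scaling}
\Phi(s/A)\le A\,\Phi(s)\quad(A\ge1),\qquad \Phi(\lambda)\ge c/\lambda.
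\end{equation}
By comparison, $H(1_K)<\infty$ for every compact $K\subset\Omega$.

\emph{Upper bound.} Suppose first that $H(1)=\infty$. Then $H(1_{\Omega\setminus K})=\infty$ for every compact $K$, while $\|\nabla G1_{\Omega\setminus K}\|\to0$ as $K$ exhausts $\Omega$. Thus $\Phi\equiv1$, and it suffices to note that $e(\lambda)\le m\le C$.

Suppose now that $H(1)<\infty$, that is, $\tau\le Cg$. Take $f_0$ from Lemma \ref{majorant} with $b=1$, and use \eqref{upperh} with $h=H(f_0)\le H(1)$. Together with \eqref{scaling}, this gives
$$
e(\lambda)\le C\min(1,H(f_0))-\frac\lambda4\|\nabla Gf_0\|^2+\frac C\lambda\le C\,\Phi(\lambda).
$$

\emph{Lower bound.} In the definition of $\Phi$ we may restrict attention to $H(f)\le1$. For if $H(f)>1$, monotone convergence gives a compact $K$ with $1<H(f1_K)<\infty$. Replacing $f$ by the smaller function $f1_K/H(f1_K)$ does not increase $\|\nabla Gf\|^2=\int f\,Gf$.

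Let then $h=H(f)\le1$, and choose
$$
\overline u=1,\qquad v_-=f-h\eta,\qquad v_+=f.
$$
We have $\sup_\Omega Gv_-/g=0$. Hence the data are compatible and, by \eqref{hopf}, $v_-$ is the only feasible control for the exact problem. Therefore
$$
m=\frac12\|1+hg-Gf\|^2\ge\frac{|\Omega|}2+\int_\Omega(hg-Gf)\,dx.
$$
On the other hand, $m_\lambda\le I_\lambda[0,f]=\frac12|\Omega|+\frac\lambda2\|\nabla Gf\|^2$. It follows that
$$
e(\lambda)\ge ch-\lambda\|\nabla Gf\|^2-C/\lambda,
$$
and, by \eqref{scaling}, that $c\,\Phi(\lambda)\le E(\lambda)+C/\lambda$. Finally, $E(\lambda)\ge c/\lambda$. To see this, take $\overline u=-1$ and $v_\pm=0$, and test with $(u,v)=(-tg,0)$, where $t$ is a small multiple of $1/\lambda$.
\end{proof}

\section{Corners}
In a Lipschitz domain, $\Phi$ can be computed from the order at which $g$ vanishes on the boundary. We use Hardy's inequality $\|z/d\|\le C\|\nabla z\|$ for $z\in H^1_0(\Omega)$, valid in such domains \cite{opic}.

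\begin{theorem}\label{lipschitz}
Let $\Omega$ be Lipschitz and $\gamma\ge1$. Suppose that $g\ge cd^\gamma$ in $\Omega$, and that for every small $\rho>0$ there is a point $x$ with $d(x)=\rho$ and $g(x)\le C\rho^\gamma$. Then
$$
E(\lambda)\asymp\lambda^{-\frac{2-\gamma}{N+\gamma}}\quad\hbox{if }\gamma<2,\qquad
E(\lambda)\asymp1\quad\hbox{if }\gamma\ge2.
$$
In particular, $E(\lambda)\asymp\lambda^{-1/(N+1)}$ if $\Omega$ is smooth.
\end{theorem}
\begin{proof}
For $x$ as in the statement, let $f$ be the characteristic function of the ball $B(x,\rho/2)$. Comparison in this ball gives $Gf(x)\ge c\rho^2$, and Hardy's inequality gives $\|\nabla Gf\|\le C\|fd\|\le C\rho^{1+N/2}$. So
$$
\Phi(\lambda)\ge\min(1,c\rho^{2-\gamma})-C\lambda\rho^{N+2}.
$$
If $\gamma\ge2$, let $\rho\to0$, and recall that $\Phi\le1$. If $\gamma<2$, the lower bound follows by taking $\rho^{N+\gamma}$ to be a small multiple of $1/\lambda$.

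For the upper bound when $\gamma<2$, it suffices to prove that
\begin{equation}\label{interp}
H(f)\le C\rho^{2-\gamma},\qquad\hbox{where }0\le f\le1\hbox{ and }\rho^{N+2}=\|\nabla Gf\|^2,
\end{equation}
and then to maximize $C\rho^{2-\gamma}-\lambda\rho^{N+2}$ in $\rho$. We may assume $\rho>0$. Put $z=Gf$. If $d(x)\ge\rho$, the mean value inequality for $-\Delta z\le1$ and Hardy's inequality give
$$
z(x)\le C\rho^{-N}\int_{B(x,\rho)}z\,d\xi+C\rho^2\le Cd(x)\rho^{-N/2}\|z/d\|+C\rho^2\le C\rho\,d(x)\le C\rho^{2-\gamma}g(x).
$$
We reach the boundary through dyadic layers, as in the box argument of potential theory \cite{aikawa}. Let $t_k=2^{-k}\rho$, and let $h_k$ be the supremum of $z/g$ over $\{d\ge t_k\}$, or zero if this set is empty. We have just seen that $h_0\le C\rho^{2-\gamma}$.

The function $(z-h_kg)^+$, extended by zero, is continuous and satisfies $-\Delta(z-h_kg)^+\le1$ in $\R^N$. If its maximum $M$ is positive, it is attained at a point $x$ with $d(x)<t_k$. Since $\Omega$ is Lipschitz, a fixed fraction of $B(x,2t_k)$ lies outside $\Omega$. The mean value inequality gives $M\le(1-c)M+Ct_k^2$, so that $M\le Ct_k^2$. Dividing by $g\ge cd^\gamma$, we obtain
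$$
h_{k+1}\le h_k+Ct_k^{2-\gamma}.
$$
Summation in $k$ proves \eqref{interp}. In a smooth domain $g\asymp d$, so $\gamma=1$.
\end{proof}

The data used in Theorem \ref{general} change with $\lambda$. To show that single problems can be as slow, we use the following construction.

\begin{lemma}\label{family}
Let $v_0\in L^\infty(\Omega)$ and $y_0=Gv_0\le0$. Suppose there are points $x_k\in\Omega$ with $d(x_k)\to0$ and $y_0(x_k)/g(x_k)\to0$. Put $Z=\{Gf:|f|\le\eta\}$. After passing to a subsequence, there is a $\psi\in C_c^\infty(\Omega)$ such that
$$
L(z):=\lim_{k\to\infty}\frac{z(x_k)}{g(x_k)}=\int_\Omega\psi z\,dx\qquad\hbox{for all }z\in Z.
$$
For the data
$$
\overline u=y_0+\psi,\qquad v_\pm=v_0\pm\eta,
$$
we have $Gv_-\le-g$, $\tilde u=y_0$, and
\begin{equation}\label{test}
e(\lambda)\ge L(z)-\frac12\|z\|^2-C\lambda\int_\Omega(y_0+z)^+dx\qquad\hbox{for all }z\in Z.
\end{equation}
\end{lemma}
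\begin{proof}
The functions $G(x_k,\cdot)/g(x_k)$ are positive and harmonic away from $x_k$, and their integral against $\eta$ is $1$. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function $P$. Take $\psi=-\Delta(\zeta P)$, where $\zeta\in C_c^\infty(\Omega)$ equals $1$ on $\supp\eta$. For $z=Gf\in Z$, both $L(z)$ and $\int\psi z$ equal $\int Pf$.

If $(u,v)\in\A$, then $z=Gv-y_0\in Z$ and $u-\overline u=z-w-\psi$. Hence
\begin{equation}\label{identity}
\frac12\|\psi\|^2-I_\lambda[u,v]=L(z)-\int_\Omega\psi w\,dx-\frac12\|z-w\|^2-\frac\lambda2\|\nabla w\|^2.
\end{equation}
If $w=0$, then $z\le-y_0$, and so $L(z)\le0$. This shows that $\tilde u=y_0$ and $m=\frac12\|\psi\|^2$.

Given $z\in Z$, take $v=v_0-\Delta z$ and $u=\min(y_0+z,0)$, so that $w=(y_0+z)^+$. Then $|z-w|\le|z|$ and $\|\nabla w\|^2=\int vw\le C\int w$. Now \eqref{identity} gives \eqref{test}.
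\end{proof}

Observe that $L(hg)=h$ for $0\le h\le1$. Also, since $Gv_-\le-g$, these problems have a feasible state that is strictly negative throughout $\Omega$.

\begin{theorem}\label{polygon}
Let $\Omega\subset\R^2$ be a simple polygon, and $\omega$ its smallest interior angle.
\begin{enumerate}
\item If $\omega>\pi/2$, then $E(\lambda)\asymp\lambda^{-(2\omega-\pi)/(2\omega+\pi)}$. There are fixed data, with $\overline u\in C(\overline\Omega)$, $v_\pm\in C^\infty(\overline\Omega)$ and $Gv_-\le-g$, for which $e(\lambda)$ has this order.
\item If $\omega\le\pi/2$, then $E(\lambda)\asymp1$. For every function $\sigma:[1,\infty)\to(0,1]$ tending to zero at infinity, there are fixed data in $C(\overline\Omega)$, with $Gv_-\le-g$, such that
$$
e(\lambda)\ge\sigma(\lambda)\quad\hbox{and}\quad\|u_\lambda-\tilde u\|\ge\sigma(\lambda)\qquad\hbox{for all large }\lambda.
$$
\end{enumerate}
\end{theorem}
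\begin{proof}
Near $\partial\Omega$, the function $g$ is positive and harmonic. Away from the vertices it is smooth up to the boundary, and $g\asymp d$. Near a vertex of angle $\omega_i$, let $r$ be the distance to it. Straighten the angle by a conformal power map, and apply reflection and Hopf's lemma. This gives
$$
g\asymp r^{\pi/\omega_i-1}d,\qquad|\nabla g|\le Cr^{\pi/\omega_i-1}.
$$
Thus Theorem \ref{lipschitz} applies with $\gamma=\pi/\omega>1$, and yields both assertions on $E$.

Place a vertex of angle $\omega$ at the origin, and put $r=|x|$. Fix $r_0\le1$ such that $\Omega\cap\{r<2r_0\}$ is a sector in which $\eta=0$. We apply Lemma \ref{family} with $x_k\to0$.

(1) Let $\ell_1$, $\ell_2$ be linear functions that are positive in the sector and vanish on its first and second side, respectively. Let $0\le\zeta\le1$ be a smooth cut-off, equal to $1$ near the origin and supported in $\{r<r_0\}$. Set
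$$
y_0=-\zeta\ell_1\ell_2-(1-\zeta)g.
$$
Then $v_0=-\Delta y_0\in C^\infty(\overline\Omega)$, because no vertex lies in $\supp\nabla\zeta$. Moreover $-y_0/g\asymp r^{2-\gamma}$. Hence $y_0+hg$ is positive only where $r\le Ch^{1/(2-\gamma)}$, and it is at most $Chr^\gamma$ there. For small $h$, \eqref{test} with $z=hg$ gives
$$
e(\lambda)\ge h-Ch^2-C\lambda h^{4/(2-\gamma)}.
$$
Take $h$ to be a small multiple of $\lambda^{-(2-\gamma)/(2+\gamma)}$.

(2) Put $\theta_0(\rho)=\rho+\sup\{\sigma(\lambda)^{1/2}:\lambda\ge\rho^{-2}\}$ for $0<\rho\le r_0$, and $\theta_0(\rho)=\theta_0(r_0)$ for $\rho>r_0$. With a probability density $k\in C_c^\infty(0,1)$, let
$$
\theta(\rho)=\int_0^1\theta_0(2^t\rho)k(t)\,dt.
$$
This function is smooth, non-decreasing, constant for $\rho\ge r_0$, and not smaller than $\theta_0$. The three functions $\theta$, $\rho\theta'$, $\rho^2\theta''$ are bounded in absolute value by $C\theta_0(2\rho)$, so they tend to zero with $\rho$. Set
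$$
y_0=-\theta(r)g.
$$
Since $\gamma\ge2$, we have $g\le Cr^2$ and $|\nabla g|\le Cr$ near the origin. Therefore
$$
v_0=-\Delta y_0=g\Delta\theta+2\nabla\theta\cdot\nabla g-\theta\eta
$$
belongs to $C(\overline\Omega)$.

For large $\lambda$, take $\rho=\lambda^{-1/2}$ and $h=\theta(\rho)$. Then $h\to0$ and $h\ge\lambda^{-1/2}+\sigma(\lambda)^{1/2}$. The function $(y_0+hg)^+$ vanishes for $r\ge\rho$, so its integral is at most $C\rho^4$. By \eqref{test},
$$
e(\lambda)\ge h-Ch^2-C/\lambda\ge\tfrac12\sigma(\lambda)^{1/2}
$$
for large $\lambda$. Lemma \ref{basic} gives $\|u_\lambda-\tilde u\|\ge e(\lambda)/\|\psi\|$. Both lower bounds eventually exceed $\sigma(\lambda)$.
\end{proof}

For instance, the sharp exponent of the cost is $1/3$ in a disc, $1/7$ in a regular hexagon, and $1/11$ in a regular pentagon. No triangle or quadrilateral admits a rate.

\section{Smooth domains}
From now on $\partial\Omega$ is of class $C^\infty$, and $0\in\partial\Omega$. Then $g\in C^\infty(\overline\Omega)$ and $g\asymp\tau\asymp d$. The two-sided estimates of the Green function (\cite{zhao} for $N\ge3$, \cite{chung} for $N=2$) imply
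\begin{equation}\label{green}
\frac{c\,d(x)d(\xi)}{(|x-\xi|+d(x)+d(\xi))^N}\le G(x,\xi)\le C\min\left\{\frac{d(x)d(\xi)}{|x-\xi|^N},\frac{d(\xi)}{|x-\xi|^{N-1}}\right\}.
\end{equation}
In contrast with Theorem \ref{polygon}(1), regularity of $v_-$ now improves the rate, although only up to a limit. Put $X_0=L^\infty(\Omega)$, $X_\beta=C^{0,\beta}(\overline\Omega)$ for $0<\beta<1$, and $X_1=C^2(\overline\Omega)$. Define
$$
\kappa=\frac{1+\beta}{N+1+2\beta},\qquad\hbox{so that}\qquad\frac1\kappa=2+\frac{N-1}{1+\beta}.
$$

\subsection{The cost}
\begin{theorem}\label{smooth}
Let $\Omega$ be smooth and $0\le\beta\le1$. For compatible data with $\overline u\in L^\infty(\Omega)$ and $v_-\in X_\beta$,
$$
e(\lambda)\le C\lambda^{-\kappa},\qquad\|u_\lambda-\tilde u\|\le C\lambda^{-\kappa/2}.
$$
There are fixed data in $X_\beta$, of class $C^\infty(\overline\Omega)$ if $\beta=1$, with $Gv_-\le-g$ and $e(\lambda)\ge c\lambda^{-\kappa}$.
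\end{theorem}
\begin{proof}
For the example, use Lemma \ref{family} with $x_k\to0$ and
\begin{equation}\label{model}
y_0=-g\,(g+|x|^{1+\beta}).
\end{equation}
Because $g\le C|x|$, the Laplacian of $g|x|^{1+\beta}$ is $O(|x|^\beta)$, with gradient $O(|x|^{\beta-1})$. So the data lie in $X_\beta$ when $\beta<1$, and they are clearly smooth when $\beta=1$. The function $y_0+hg$ is positive only where $g<h$ and $|x|^{1+\beta}<h$, and it is at most $h^2$ there. Thus
\begin{equation}\label{volume}
\int_\Omega(y_0+hg)^+dx\le Ch^{3+\frac{N-1}{1+\beta}}=Ch^{1+1/\kappa}.
\end{equation}
Take $z=hg$ in \eqref{test}, with $h$ a small multiple of $\lambda^{-\kappa}$.

We turn to the upper bounds. The case $\beta=0$ follows from Theorem \ref{lipschitz} and Lemma \ref{basic}, so let $\beta>0$. Scale the data so that $|Gv|\le g$ whenever $v_-\le v\le v_+$. Drop the index $\lambda$ from $u_\lambda$, $v_\lambda$, $w_\lambda$, and put $y=Gv$. Since $y\in C^1(\overline\Omega)$, the quotient $q=y/g$ extends continuously to $\overline\Omega$. Let $h\le1$ be its maximum, attained at $x_0$. By \eqref{upperh} and Lemma \ref{basic}, it suffices to show that, if $h>0$,
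\begin{equation}\label{goal}
\lambda h^{1/\kappa}\le C.
\end{equation}

\emph{Step 1: optimality.} Let $k=\|y\|_\infty+\|\overline u\|_\infty$. Replacing $u$ by $\max(u,y-k)$ is admissible and replaces $w$ by $\min(w,k)$. It increases neither term of the cost. By uniqueness, $u\ge y-k\ge-C$.

The variations $u-t\varphi$ with $\varphi\ge0$ give $-\lambda\Delta w\ge u-\overline u\ge-C_1$. Hence
$$
S=\lambda w+C_1\tau\in H_0^1(\Omega)
$$
is superharmonic and non-negative. We define $S$ and $w$ at every point as limits of their averages over balls, so that $w\ge y$ everywhere. Variations of the control give $\int w(V-v)\ge0$ for all $v_-\le V\le v_+$. Therefore $v=v_-$ a.e.\ in $\{w>0\}$.

The set $\{x\in\Omega:w(x)\le0\}$ is not empty, for otherwise $y=Gv_-\le0$. Let $r$ be its distance to $x_0$. It is positive because $q(x_0)>0$. Choose $x_1$ in this set with $|x_1-x_0|\le2r$. Then
\begin{equation}\label{small}
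S(x_1)\le Cd(x_1).
\end{equation}

\emph{Step 2: a set where $S$ is large.} In $\Omega\cap B(x_0,r)$, the function $y-Gv_-$ is harmonic, vanishes on $\partial\Omega$, and is bounded by $2g$. By the scaled interior and boundary estimates \cite{gt}, its quotient by $g$ has derivatives of order $j=1,2$ bounded by $Cr^{-j}$ in $\Omega\cap B(x_0,r/2)$. Schauder's estimates give $Gv_-/g\in C^{1,\beta}(\overline\Omega)$, since division by $g$ costs one derivative. As $r\le\operatorname{diam}\Omega$, we obtain $|\nabla q(x_0)|\le C/r$ and
$$
q(x)\ge h+\nabla q(x_0)\cdot(x-x_0)-C\left(\frac{|x-x_0|}r\right)^{1+\beta}\qquad\hbox{in }\Omega\cap B(x_0,r/2).
$$
Put $R=\epsilon rh^{1/(1+\beta)}$ and $T=\epsilon rh\le R$, with $\epsilon$ small and fixed.

If $x_0\in\Omega$, then $\nabla q(x_0)=0$. Let $F$ be a closed ball of radius $cR$ whose double lies in $\Omega\cap B(x_0,R)$. If $x_0\in\partial\Omega$, then $\nabla q(x_0)$ is normal to the boundary. Let
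$$
F=\{x\in\Omega:\ |x-x_0|\le R,\ T/4\le d(x)\le T/2\};
$$
on this set the linear term is at most $C(T+R^2)/r\le C\epsilon h$ in absolute value.

In both cases $q\ge h/2$ on the compact set $F$, and $d$ is comparable on $F$ to a single number $t$. Consequently
\begin{equation}\label{large}
S\ge\lambda y\ge c\lambda ht\ \hbox{ on }F,\qquad|F|\ge cR^{N-1}T\ge c\,r^Nh^{1/\kappa-1}.
\end{equation}

\emph{Step 3: propagation to $x_1$.} We claim that
\begin{equation}\label{propagate}
S(x_1)\ge c\lambda h\,|F|\,r^{-N}d(x_1).
\end{equation}
If $d(x_0)\ge6r$, then $F\subset B(x_1,3r)\subset\Omega$ and $t\asymp d(x_1)$. The claim follows from the mean value inequality in this ball.

If $d(x_0)<6r$, let $\nu$ be the equilibrium measure of $F$ relative to $\Omega$ \cite{ag}. Its potential $G\nu$ equals $1$ a.e.\ on $F$, and lies below every non-negative superharmonic function that is at least $1$ on $F$. Thus $S\ge c\lambda ht\,G\nu$. Hardy's inequality gives
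$$
\nu(F)=\|\nabla G\nu\|^2\ge c|F|t^{-2},
$$
and \eqref{green} gives $G(x_1,\xi)\ge c\,d(x_1)\,t\,r^{-N}$ for $\xi\in F$. These three inequalities prove \eqref{propagate}.

Finally, \eqref{small}, \eqref{large} and \eqref{propagate} imply \eqref{goal}.
\end{proof}

\subsection{The states}
The estimate for the states was obtained by taking a square root in Lemma \ref{basic}, so one might expect it to be pessimistic. The next example shows that it can be attained. We add flat contact regions near the origin, where a violation is expensive, so that the state has to bend in order to gain from a violation at the origin.

\begin{theorem}\label{states}
Let $\Omega$ be smooth and $0\le\beta<1$. There are fixed data in $X_\beta$, with $Gv_-\le-g$, such that
$$
\limsup_{\lambda\to\infty}\lambda^{\kappa/2}\|u_\lambda-\tilde u\|>0.
$$
\end{theorem}
\begin{proof}
Take $r_1$ small and $r_{j+1}=r_j^5$. Let $\chi_0\in C_c^\infty(1/4,4)$ satisfy $0\le\chi_0\le1$ and $\chi_0=1$ on $[1/2,2]$. Put
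$$
\chi(x)=1-\sum_j\chi_0(|x|/r_j),\qquad y_0=-g\,(g+\chi|x|^{1+\beta}).
$$
Since $|D^i\chi|\le C_i|x|^{-i}$, we have $\Delta y_0\in X_\beta$, just as for \eqref{model}. We use the data of Lemma \ref{family} with $x_k\to0$, so that $L(z)=(z/g)(0)$.

\emph{Step 1: an auxiliary function.} There is an $f_1\in C_c^\infty(B)$ such that $q_1=Gf_1/g$ satisfies
\begin{equation}\label{bend}
q_1(0)=0,\qquad q_1\le-|x|^2+Cg\quad\hbox{in }\Omega.
\end{equation}
Indeed, on $\partial\Omega$ we have $Gf/g=\partial_nGf/\partial_ng$. For $f\in C_c^\infty(B)$, these traces form a dense subspace of $C^2(\partial\Omega)$. For if a distribution on $\partial\Omega$ annihilates every $\partial_nGf$, its Poisson integral vanishes in $B$, hence in $\Omega$, and so the distribution is zero.

Density is preserved when finitely many continuous linear conditions are imposed. We may thus approximate $-2|x|^2$ in $C^2(\partial\Omega)$ by traces that vanish at $0$ together with their tangential gradient. A good enough approximation is at most $-|x|^2$ on $\partial\Omega$. Since $q_1$ is Lipschitz, \eqref{bend} follows.

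\emph{Step 2: the gain in cost.} For a small $\epsilon>0$ and large $j$, put
$$
r=r_j,\qquad h=\epsilon r^4,\qquad\lambda=\epsilon h^{-1/\kappa},\qquad z=hg+16hr^{-2}Gf_1.
$$
Then $z\in Z$, $L(z)=h$, and $\|z\|^2\le C\epsilon h$. By \eqref{bend},
$$
\frac{y_0+z}g\le h-\frac{16h|x|^2}{r^2}-\frac g2-\chi|x|^{1+\beta}.
$$
Where the left side is positive, we have $|x|<r/4$ and $g<2h$. At such points either $\chi=1$ or $|x|\le4r^5\le h$, so $|x|^{1+\beta}\le h$ in both cases. As in \eqref{volume}, $\int(y_0+z)^+\le Ch^{1+1/\kappa}$. Now \eqref{test} gives $e(\lambda)\ge h-C\epsilon h$, with $C$ independent of $\epsilon$. Fix $\epsilon$ so that $e(\lambda)\ge h/2$.

\emph{Step 3: the optimal state.} Put $z_\lambda=Gv_\lambda-y_0$, $q=z_\lambda/g$ and $t=q(0)$. From \eqref{identity},
$$
\frac h2+\frac\lambda4\|\nabla w_\lambda\|^2\le t+\frac C\lambda.
$$
Since $1/\lambda=o(h)$, for large $j$ we have
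\begin{equation}\label{tbound}
t\ge h/4,\qquad\lambda\|\nabla w_\lambda\|^2\le4t.
\end{equation}
The function $z_\lambda$ is harmonic outside $\supp\eta$ and vanishes on $\partial\Omega$. Hence the $C^2$ norm of $q$, in a fixed neighborhood of $0$ in $\overline\Omega$, is at most $C\|z_\lambda\|$.

Suppose that $\|z_\lambda\|\le\delta r^2$, where $\delta$ is a sufficiently small fixed multiple of $\epsilon$. On a fixed smooth curve in $\partial\Omega$ through $0$, let $x^\pm$ be the points at arc length $\pm r$. Then
$$
q(x^+)+q(x^-)\ge2t-C\delta r^4\ge t.
$$
So $q(x^*)\ge t/2$ at one of these two points, $x^*$. In $\Omega\cap B(x^*,r^2)$ we have $q\ge t/2-C\delta r^4\ge t/4$ and $\chi=0$. In the part of this set where $g\le h/32$,
$$
\frac{w_\lambda}g\ge\frac{Gv_\lambda}g=q-g\ge\frac t8.
$$
That part has measure at least $chr^{2(N-1)}$. Hardy's inequality and \eqref{tbound} give $c\lambda t^2hr^{2(N-1)}\le4t$, and therefore
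$$
\lambda h^{2+\frac{N-1}2}\le C.
$$
This is false for large $j$, because $\lambda=\epsilon h^{-2-(N-1)/(1+\beta)}$ and $\beta<1$.

Hence $\|z_\lambda\|>\delta r^2\ge c\lambda^{-\kappa/2}$ for all large $j$. To conclude, note that $u_\lambda-\tilde u=z_\lambda-w_\lambda$ and $\|w_\lambda\|\le C\lambda^{-1/2}$.
\end{proof}

\section{Targets in $L^2(\Omega)$}
The targets in \cite{pedregal} are only required to be square integrable. Let $E_2(\lambda)$ be the supremum of $e(\lambda)$ over compatible data with $\|\overline u\|\le1$ and $|v_\pm|\le1$. It decays strictly more slowly than $E(\lambda)$.

\begin{theorem}\label{ltwo}
If $\Omega$ is smooth, then for large $\lambda$
$$
E_2(\lambda)\asymp\lambda^{-\frac{N+4}{N(2N+5)}}\quad\hbox{if }N\ge3,\qquad
E_2(\lambda)\asymp\lambda^{-1/3}(\log\lambda)^{2/3}\quad\hbox{if }N=2.
$$
\end{theorem}
\begin{proof}
Let $\Psi(\rho)=\rho^{(N+4)/2}$ if $N\ge3$, and $\Psi(\rho)=\rho^3|\log\rho|^{1/2}$ if $N=2$. For fixed $a,b>0$, the maximum over small $\rho$ of
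\begin{equation}\label{profile}
a\Psi(\rho)-b\lambda\rho^{(N+1)(N+2)}
\end{equation}
has the order in the statement. We bound $E_2$ from above and from below by such maxima, up to terms $O(1/\lambda)$.

\emph{Upper bound.} By Lemma \ref{majorant} and \eqref{interp} with $\gamma=1$, we have $Gv_\lambda\le\rho^{N+1}g$, where $\rho$ is defined by
$$
\rho^{(N+1)(N+2)}=C\|\nabla w_\lambda\|^2.
$$
By Lemma \ref{basic}, $\rho$ is small for large $\lambda$, uniformly in the data. Lemma \ref{restore} provides an $f$ with \eqref{correction}, $0\le f\le2$, and $\int fd\le C\rho^{N+1}$.

Split $Gf=z_1+z_2$ according to whether $|x-\xi|>\rho$ or $|x-\xi|\le\rho$ in the Green integral. By \eqref{green} and Minkowski's inequality,
$$
\|z_1\|\le C\rho^{N+1}\left(\int_\rho^{\operatorname{diam}\Omega}s^{1-N}ds\right)^{1/2}\le C\Psi(\rho).
$$
Again by \eqref{green}, $\int z_2\le C\rho^{N+2}$. Comparison of $G$ with the fundamental solution gives $z_2\le C\rho^2$, with an additional factor $|\log\rho|$ if $N=2$. So $\|z_2\|\le C\Psi(\rho)$ as well. Now \eqref{upper} bounds $e(\lambda)$ by an expression \eqref{profile} plus $C/\lambda$.

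\emph{Lower bound.} Let $y_0=Gv_0$ be the function \eqref{model} with $\beta=0$. Fix a boundary point other than $0$, and let $x_\rho$ lie on its inner normal at distance $\rho$. Let $f$ be the characteristic function of $B(x_\rho,\rho/2)$, and $z=Gf$. Choose
$$
\overline u=y_0+\frac z{\|z\|},\qquad v_-=v_0,\qquad v_+=v_0+f.
$$
Up to a fixed factor, these data are admissible in $E_2$. Since $\sup_\Omega y_0/g=0$, \eqref{hopf} shows that $v_0$ is the only feasible control for the exact problem. Hence $m=1/2$.

By \eqref{green}, $z(x)\ge c\rho^{N+1}d(x)|x-x_\rho|^{-N}$ for $|x-x_\rho|\ge\rho$. Integration over an interior cone with vertex $x_\rho$ gives $\|z\|\ge c\Psi(\rho)$. By \eqref{green} and the symmetry of $G$, we also have $z\le C\rho g$ in $\Omega$, and $z\le C\rho^{N+1}g$ in a fixed neighborhood of $0$. For small $\rho$, therefore,
$$
w:=(y_0+z)^+\le(y_0+C\rho^{N+1}g)^+.
$$
By \eqref{volume}, $\|\nabla w\|^2=\int v_+w\le C\rho^{(N+1)(N+2)}$. Testing with $u=y_0+z-w$ and $v=v_+$, we find as in \eqref{identity} that
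$$
e(\lambda)\ge\|z\|-\|w\|-\frac12\|z\|^2-\frac\lambda2\|\nabla w\|^2
\ge c\Psi(\rho)-C\lambda\rho^{(N+1)(N+2)}-\frac C\lambda.
$$
Maximization in $\rho$ completes the proof.
\end{proof}

Each upper bound for the cost gives one for the states through Lemma \ref{basic}. We have not decided whether that bound is attained for smooth $v_-$, for obtuse polygons, or in the setting of Theorem \ref{ltwo}.

\end{document}
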